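# Reducing Target Controllability of General Linear Agents to the First-Order Case Is Undecidable for a Bounded Number of Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far target controllability results for first-order multiagent systems extend to general linear agents, whose coupling and control may enter through different channels. A network *fails* for an agent if its first-order system is target controllable and its general linear system is not. For each fixed $p$, consider the leader–target distances of the failing networks with at most $p$ targets. It is shown that the sets of distances obtained from agents with rational matrices are exactly the recursively enumerable sets. Hence no algorithm decides whether an agent has such a failing network. Undecidability holds already for one target and one input per leader, with only the coupling gain varying. The failures constructed occur on unweighted undirected graphs and, for one target, also on weighted paths. When the number of targets is unrestricted, the question is decidable by a matrix pencil condition.

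## I. Introduction

The analysis of a multiagent system usually separates the topology from the dynamics of an agent. One checks a condition on the graph and a condition on the agent, and the second check then serves for networks of every size.

For state controllability, this separation has been studied extensively. Graph distances and partitions bound the controllable subspace of diffusively coupled agents [2]. For multivariable agents, Xue and Roy described how eigenvalues shared by different network modes obstruct the separation [3].

Target controllability requires only that selected nodes be steered. Guan and Wang studied it under fixed and switching topologies [4]. Hao et al. repaired an omission in a criterion of [4] and gave necessary and sufficient eigenvector conditions for a given network of linear systems [5]. Murota and Soma recently gave a polynomial-time necessary condition, also for a given network [6]. Ji, Ji, Liu, and Lin derived conditions for first-order systems from $\delta$-reachable nodes and equitable partitions, and proved that high-order integrators have the same target controllability [1, Theorems 1–3]. For general linear agents they obtained a necessary connectivity condition and left the extension to future work.

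In this paper, the limits of that extension are determined. The simplest consequence of [1] is that one target is controllable exactly when it is reachable from a leader. We show that no algorithm recognizes the general linear agents for which this statement holds in every network. Moreover, the distances at which it breaks down can form any recursively enumerable set. Both results extend to at most $p$ targets, for each fixed $p$. Thus tests such as those of [5] cannot be condensed into an exact computable condition on the agent that covers all networks with at most $p$ targets. To our knowledge, earlier work gave counterexamples to particular separation criteria, but no such impossibility result.

The proof uses the fact that residues of a logarithmic derivative are integers. This idea was used to reduce Hilbert's tenth problem to linear differential equations with parameters, in an observation attributed to J.-A. Weil [7]. The new steps here are to realize suitable equations by a time-invariant agent and to realize their solutions by graphs.

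Section II gives the preliminaries. Sections III, IV, and V treat one target, a bounded number of targets, and arbitrarily many targets. Examples are given in Section VI, and Section VII concludes the paper.

## II. Preparatory Knowledge

Let $\mathbb N=\{0,1,\ldots\}$. A *network* is a directed graph on $n$ nodes with positive real edge weights, together with nonempty leader and target sets $\mathcal V_L,\mathcal V_T$. Its Laplacian is given by $(L\mathbf x)_i=\sum_j a_{ij}(\mathbf x_i-\mathbf x_j)$, where $a_{ij}$ is the weight of the edge from $j$ to $i$. The columns of $B$ are the unit vectors of the leaders, and the rows of $H$ are those of the targets. The first-order system is
$$\dot{\mathbf x}=-L\mathbf x+B\mathbf u,\qquad \mathbf y=H\mathbf x. \tag{1}$$

An *agent* is a triple $\Sigma=(A,F,N)$ with $A,F\in\mathbb R^{\sigma\times\sigma}$ and $N\in\mathbb R^{\sigma\times r}$. It is *rational* if all its entries are. The general linear system is
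$$\dot{\mathbf x}=\tilde L\mathbf x+\tilde B\mathbf u,\quad \mathbf y=(H\otimes I)\mathbf x,\qquad \tilde L=I\otimes A-L\otimes F,\quad \tilde B=B\otimes N. \tag{2}$$
This is the compact model of [1, Section V], where $F=MK$. Taking $M=I$ makes $F$ the feedback gain.

A system is *target controllable* if its output can be steered to any value. For (2), this means that no nonzero constant row $q$ satisfies $q(H\otimes I)e^{\tilde Lt}\tilde B\equiv0$, and similarly for (1). Each $\tilde L^k\tilde B$ is a sum of terms $L^iB\otimes(\cdot)$, so target controllability of (2) implies that of (1).

**Definition 1.** A network *fails* for $\Sigma$ if (1) is target controllable and (2) is not. Its *depth* is the least number of edges on a path from a leader to a target. The set of depths of the failing networks with at most $p$ targets is denoted by $D_p(\Sigma)$.

A single $\delta$-reachable follower, in the terminology of [1], has depth $\delta+1$.

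An *exponential polynomial* is a real solution of a homogeneous linear differential equation with constant coefficients. It extends to an entire function. If it is nonzero, the multiplicities of its complex zeros are less than the order of the equation. Write $\operatorname{ord}f$ for the multiplicity at $t=0$, and put $f_{vu}(t)=(e^{-Lt})_{vu}$.

**Lemma 1** (cf. [1], [2]). *The exponential polynomial $f_{vu}$ is nonzero if and only if $v$ is reachable from $u$. In that case, $\operatorname{ord}f_{vu}$ is the distance from $u$ to $v$.*

*Proof.* For large $c$, the matrix $cI-L$ is nonnegative. The first power of it with a nonzero $(v,u)$ entry has exponent equal to the distance. Now use $e^{-Lt}=e^{-ct}e^{(cI-L)t}$. ∎

**Lemma 2** (Davis, Putnam, Robinson, and Matiyasevich [8]). *For every recursively enumerable $S\subseteq\mathbb N$, there is $R\in\mathbb Z[x_0,w_1,\ldots,w_m]$ with*
$$S=\{d\in\mathbb Z:\ R(d,w)=0\text{ for some }w\in\mathbb Z^m\}. \tag{3}$$

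We always assume $m\ge1$ and $R(0,0)\neq0$. This is achieved by replacing $R$ with $R^2+(w_{m+1}-1)^2$.

**Lemma 3.** *For rational $\Sigma$, the set $D_p(\Sigma)$ is recursively enumerable.*

*Proof.* Enumerate all unweighted digraphs with leader sets and at most $p$ targets. For each one, the Kalman rank conditions express the existence of failing positive weights as a first-order sentence over $\mathbb R$. Such sentences are decidable by Tarski's theorem [9]. ∎

## III. Target Controllability of a Single Node

Put $z=e^{-t}$. Since $t$ and $z$ are algebraically independent, polynomials in $t,z$ are identified with functions of $t$. A prime denotes $d/dt$, so $z'=-z$.

**Lemma 4.** *Let $\mathcal W_0\subseteq\mathcal W\neq0$ be finite-dimensional subspaces of $\mathbb Q[t,z]^{1\times r}$, both closed under differentiation. Let $\beta:\mathcal W\to\mathcal W_0$ be linear, with $\beta\mathcal W_0=0$ and $(\beta a)|_{t=0}=0$ for every $a$. Then one can construct a rational agent with $r$ inputs and $F$ invertible, with $A,N$ depending only on $\mathcal W$, such that the following holds. System (2) with the single target $v$ is not target controllable if and only if some nonzero $a$ in the real span of $\mathcal W$ satisfies*
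$$af_{vu}+(\beta a)f_{vu}'=0\qquad\text{for all }u\in\mathcal V_L. \tag{4}$$

*Proof.* Let the rows of $\Theta(t)$ be a basis of $\mathcal W$. They are also independent over $\mathbb R$. Define rational matrices by
$$\Theta'=A\Theta,\qquad N=\Theta(0),\qquad \beta(q\Theta)=qJ\Theta,\qquad F=I+JA-AJ .$$
Then $\Theta=e^{At}N$ and $JN=0$. All derivatives of $\beta a$ lie in $\mathcal W_0$, so $JA^kJ=0$ for every $k\ge0$. Hence $(F-I)^2=0$, and $F$ is invertible.

The matrix $\mathcal T=I-L\otimes J$ has inverse $I+L\otimes J$ and commutes with $L\otimes I$. Using $JAJ=0$ and $JN=0$, one obtains
$$\tilde L=\mathcal T(I\otimes A-L\otimes I)\mathcal T^{-1},\qquad \mathcal T^{-1}\tilde B=\tilde B. \tag{5}$$
Therefore $e^{\tilde Lt}\tilde B=\mathcal T(e^{-Lt}B\otimes\Theta)$. Its block for node $v$ and leader $u$ is
$$f_{vu}\Theta+f'_{vu}J\Theta. \tag{6}$$
A row $q$ annihilates (6) for all leaders exactly when $a=q\Theta$ satisfies (4). ∎

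The next lemma is an elementary form of the universality of determinants [10].

**Lemma 5.** *Let $P\in\mathbb Q[x]$ be a polynomial in variables $x=(x_j)$, with $P(0)=1$ and $\deg P\le\Delta$, where $\Delta\geq 1$. Let $\ell$ be the number of monomials of degree less than $\Delta$. One can construct $\Gamma_j\in\mathbb Q^{\ell\times\ell}$ such that, for real $x$, the equation*
$$c=\sum_jx_j\Gamma_jc \tag{7}$$
*has a solution $c=(c_0,\ldots,c_{\ell-1})^T\ne0$ if and only if $P(x)=0$. Every such solution has $c_0\neq0$.*

*Proof.* List these monomials as $\mathfrak m_0=1,\mathfrak m_1,\ldots,\mathfrak m_{\ell-1}$. For each nonconstant monomial $\mathfrak m$ of degree at most $\Delta$, fix a factorization $\mathfrak m=x_j\mathfrak m_i$ and put $[\mathfrak m]=x_jc_i$. Write $P=1+\sum_{\mathfrak m\neq1}P_{\mathfrak m}\mathfrak m$. The equations
$$c_i=[\mathfrak m_i]\quad(i\ge1),\qquad c_0=-\sum_{\mathfrak m\ne1}P_{\mathfrak m}[\mathfrak m]$$
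have the form (7). By induction on the degree, the first group is equivalent to $c_i=\mathfrak m_i(x)c_0$ for all $i$. The last equation then reads $P(x)c_0=0$. ∎

From now on, the vector $c$ is identified with the polynomial $c(t)=\sum_ic_it^i$.

Fix $S$ and $R$ as in (3). Define
$$g_0=1-z,\qquad g_j=\begin{cases}1+(j+1)z,&1\le j\le2m,\\ 1+2jz^{2j+1},&2m<j\le4m,\end{cases}\qquad g_{4m+1}=1+z+z^2 .$$
Let $g=\prod_jg_j$, let $Z$ be its set of roots, and put $\rho=\deg g$ and $\Pi(z)=g(z)g(-z)$.

The $2\rho$ roots of $\Pi$ are nonzero and distinct. Indeed, the roots of $g_0g_{4m+1}=1-z^3$ have modulus $1$. The linear factors with $j\geq1$ give distinct moduli $1/(j+1)\le1/2$. The remaining factors give moduli $(2j)^{-1/(2j+1)}\in(1/2,1)$, which are distinct because $x^{1/(x+1)}$ decreases for $x\ge4$. Finally, each of these binomials has odd degree, so its roots are simple and no two are opposite.

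For each root $\zeta$ of $\Pi$, put
$$\omega_\zeta=\frac{(z-\zeta)'}{z-\zeta}=\frac{z}{\zeta-z},\qquad \varphi_\zeta=\frac{\zeta z\,\Pi(z)}{\zeta^2-z^2}.$$
Then $\varphi_\zeta$ is the odd part of the polynomial $\Pi\omega_\zeta$, and $\varphi_{-\zeta}=-\varphi_\zeta$. Evaluation at the roots gives two facts:

- $\Pi$ and the $2\rho$ polynomials $\Pi\omega_\zeta$ form a basis of the complex polynomials in $z$ of degree at most $2\rho$.
- The $\varphi_\zeta$ with $\zeta\in Z$ form a basis of the odd ones.

For $0\le j\le4m+1$, let $\psi_j=\sum_{g_j(\zeta)=0}\varphi_\zeta$. This is the odd part of $\Pi g_j'/g_j$, so its coefficients are rational. Complete these independent polynomials to a rational basis $\psi_0,\ldots,\psi_{\rho-1}$ of the odd polynomials of degree less than $2\rho$. Apply Lemma 5 to
$$P(x)=\frac{R(x_0,w(x))^2+\sum_{4m+1<j<\rho}x_j^2}{R(0,0)^2},\qquad w_i(x)=x_i-x_{m+i}+x_{2m+i}-x_{3m+i}. \tag{8}$$

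Let $\mathcal W=\{a\in\mathbb Q[t,z]:\deg_ta<\ell,\ \deg_za\le2\rho\}$, and let $\mathcal W_0$ consist of its elements that are even in $z$. The odd part of $a\in\mathcal W$ has a unique expression $\sum_j\alpha_j(t)\psi_j(z)$. Put
$$c_a=\sum_j\Gamma_j\alpha_j .$$

**Definition 2.** The one-input agent $\Sigma_1(R)$ is obtained from Lemma 4 with the spaces $\mathcal W_0\subseteq\mathcal W$ and the map $\beta a=-c_a\Pi$. The two-input agent $\Sigma_2(R)$ is obtained with the spaces $\mathcal W_0\times\mathcal W\subseteq\mathcal W\times\mathcal W$ and the map $\beta(a,b)=-(c_a\Pi,c_ag)$.

Lemma 4 applies because differentiation preserves parity in $z$, the polynomial $\Pi$ is even, and $\Pi(1)=g(1)=0$. For $\Sigma_1(R)$, equation (4) takes the form
$$af=c_a\Pi f'. \tag{9}$$
For $\Sigma_2(R)$, it consists of (9) and
$$bf=c_ag f'. \tag{10}$$
Below, $a$ and $b$ range over the real span of $\mathcal W$.

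**Proposition 1.** *Let $f$ be a nonzero exponential polynomial.*

1. *If (9) holds with $a\neq0$, then $S\neq\emptyset$.*
2. *If (9) and (10) hold with $(a,b)\neq0$, then $\operatorname{ord}f\in S$.*
3. *Suppose $f$ is a constant multiple of $\prod_{j=0}^{4m+1}g_j^{x_j}$, where $x_j\in\mathbb N$ and $R(x_0,w(x))=0$. Then (9) and (10) have a solution with $a\ne0$.*

*Proof.* 1) Since $af\neq0$, the polynomial $c=c_a$ is nonzero. Expanding $a$ in the first basis above gives
$$\frac{f'}f=\frac{a}{c\,\Pi}=\eta(t)+\sum_{\Pi(\zeta)=0}k_\zeta(t)\,\omega_\zeta, \tag{11}$$
where $c\eta$ and all $ck_\zeta$ belong to $\mathbb C[t]$.

Fix $\zeta$. There are infinitely many $t_0\in\mathbb C$ with $e^{-t_0}=\zeta$ and $c(t_0)\neq0$. At such a point, the residue of (11) is $k_\zeta(t_0)$. Thus $k_\zeta(t_0)$ is the multiplicity of $t_0$ as a zero of $f$. These multiplicities are bounded, so the rational function $k_\zeta$ takes some value in $\mathbb N$ infinitely often. Hence $k_\zeta$ is a constant in $\mathbb N$.

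The odd part of $a$ is therefore
$$c(t)\sum_{\zeta\in Z}(k_\zeta-k_{-\zeta})\varphi_\zeta=c(t)\sum_jx_j\psi_j \tag{12}$$
for some constants $x_j$. So $\alpha_j=x_jc$, which shows that each $x_j$ is real. The definition of $c_a$ now becomes (7). By Lemma 5, $P(x)=0$ and $c(0)\neq0$.

By (8), $x_j=0$ for $j>4m+1$, and $R(x_0,w(x))=0$. For $j\le 4m+1$, comparing coefficients in (12) gives $x_j=k_\zeta-k_{-\zeta}\in\mathbb Z$, where $\zeta$ is any root of $g_j$. Hence $x_0=k_1-k_{-1}\in S$.

2) If $a=0$, then $c_a=0$, and (10) gives $b=0$. So $a\neq0$, and the preceding argument applies. Since $c(0)\neq0$, it gives $k_1=\operatorname{ord}f$. By (10), $f'/f$ is holomorphic wherever $c(t)g(z)\neq0$. Since $g(-1)\ne0$, we get $k_{-1}=0$. Thus $\operatorname{ord}f=x_0\in S$.

3) Set $x_j=0$ for $j>4m+1$, and choose $c\ne0$ satisfying (7). The functions $a=c\,\Pi f'/f$ and $b=c\,gf'/f$ lie in the real span of $\mathcal W$. The odd part of $a$ is $c\sum_jx_j\psi_j$, so $c_a=c$. Hence $a\neq0$, and (9) and (10) hold. ∎

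It remains to realize the functions in part 3 by graphs. A *Hamming graph* is a Cartesian product of undirected complete graphs with unit weights. An *end-led path* is a path whose only leader is an end node, with a positive weight in each direction on each link. The two weights of a link may differ.

**Proposition 2.** *For each $d\in S$, there are a one-leader Hamming graph and an end-led path, each with one target at depth $d$, that fail for both $\Sigma_1(R)$ and $\Sigma_2(R)$.*

*Proof.* Choose $w\in\mathbb Z^m$ with $R(d,w)=0$, and write $w_i=w_i^+-w_i^-$ with $w_i^\pm\in\mathbb N$. By Lemmas 1 and 4, it suffices to realize a function from Proposition 1(3), with $x_0=d$, as $f_{vu}$.

(Hamming graph). In the complete graph $K_\nu$, the diagonal entries of $e^{-Lt}$ are $(1+(\nu-1)z^\nu)/\nu$, and the other entries are $(1-z^\nu)/\nu$. For a Cartesian product, $e^{-Lt}$ is the Kronecker product of the matrices of the factors.

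Put $x_0=x_{4m+1}=d$, $x_{2m+i}=w_i^+$, $x_{3m+i}=w_i^-$, and all other $x_j=0$. Take the product of $d$ copies of $K_3$ and $x_j$ copies of $K_{2j+1}$ for $2m<j\le4m$. Let $u$ and $v$ differ exactly in the $K_3$ coordinates. Then $f_{vu}$ is a positive multiple of $\prod_jg_j^{x_j}$.

(Path). We use the spectral representation of birth–death chains [11]. Put $x_0=d$, $x_i=w_i^+$, $x_{m+i}=w_i^-$, and all other $x_j=0$. Write
$$G(z)=\prod_jg_j^{x_j}=\sum_{\lambda\in\Lambda}G_\lambda z^\lambda,\qquad G_\lambda\neq0 .$$
Here $G_0=1$, and $n=|\Lambda|\ge2$ because $R(0,0)\neq0$. All roots of $G$ are real, and exactly $d$ of them, counted with multiplicity, are positive. Descartes' rule is exact for real-rooted polynomials, so the sequence $(G_\lambda)$ has exactly $d$ sign changes.

Choose a polynomial $\pi$ of degree $d$, with $\pi(0)=1$ and one root inside each gap of $\Lambda$ where the sign changes. Then $\mu_\lambda=G_\lambda/\pi(\lambda)>0$. Since $G(e^{-t})$ vanishes to order $d$ at $0$,
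$$\sum_{\lambda\in\Lambda}\mu_\lambda\pi(\lambda)\lambda^i=0\qquad(0\le i<d).$$

Let $\pi_0,\ldots,\pi_{n-1}$ be the orthogonal polynomials of the measure $\mu$. Their zeros lie in $(0,\max\Lambda)$. Normalize them by $\pi_i(0)=1$. Then $\pi_d=\pi$, and the leading coefficients alternate in sign. On $\Lambda$, the three-term recurrence therefore reads
$$\lambda\pi_i=b_i^-(\pi_i-\pi_{i-1})+b_i^+(\pi_i-\pi_{i+1}),$$
where $b_0^-=b_{n-1}^+=0$ and all other $b_i^\pm$ are positive. The coefficient of $\pi_i$ is found by evaluating at $0\in\Lambda$.

Give the path on $0,\ldots,n-1$ the weights $a_{i,i\pm1}=b_i^\pm$. The vector $\phi_\lambda=(\pi_i(\lambda))_i$ satisfies $L\phi_\lambda=\lambda\phi_\lambda$. Orthogonality gives $\sum_\lambda\mu_\lambda\phi_\lambda=(\sum_\lambda\mu_\lambda)e_0$. Hence $f_{d0}=G(z)/\sum_\lambda\mu_\lambda$. ∎

**Theorem 1.** *A set $S\subseteq\mathbb N$ equals $D_1(\Sigma)$ for some rational agent $\Sigma$ if and only if it is recursively enumerable. The agent can be chosen with two inputs, and such that each depth in $S$ is attained both on a one-leader Hamming graph and on an end-led path.*

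*Proof.* (Necessity). This is Lemma 3.

(Sufficiency). Take $\Sigma=\Sigma_2(R)$. Proposition 2 gives $S\subseteq D_1(\Sigma)$. Conversely, let a network with the single target $v$ fail, and let $u$ be a leader nearest to $v$. By Lemmas 1 and 4, $f_{vu}$ is nonzero and satisfies (9) and (10) with $(a,b)\neq0$. By Proposition 1(2), the depth $\operatorname{ord}f_{vu}$ belongs to $S$. ∎

**Theorem 2.** *There are fixed $\sigma$, $A\in\mathbb Q^{\sigma\times\sigma}$, and $N\in\mathbb Q^{\sigma\times1}$ such that no algorithm decides, given $F\in\mathbb Q^{\sigma\times\sigma}$, whether (2) is target controllable in every network whose target set is one reachable node. This remains true if only one-leader Hamming graphs, or only end-led paths, are considered. No computable function of $F$ bounds the size of the smallest failing one-target network whenever one exists.*

*Proof.* Let $R_*$ define, by (3), a recursively enumerable undecidable set $S_*$. For $h\in\mathbb N$, put
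$$R_h(x_0,w)=(x_0-1)^2+R_*(h,w)^2 .$$
This polynomial defines $\{1\}$ if $h\in S_*$ and $\emptyset$ otherwise. The numbers $m$ and $\Delta$ can be fixed independently of $h$. Then $\mathcal W$ is fixed, so $\Sigma_1(R_h)=(A,F_h,N)$ with $F_h$ computable from $h$.

If $h\notin S_*$, no one-target network fails, by Lemma 4 and Proposition 1(1). If $h\in S_*$, a Hamming graph and a path fail, by Proposition 2. Thus each of the three problems is undecidable. A computable size bound would make the enumeration in Lemma 3 finite and would decide $S_*$. ∎

**Remark 1.** On an end-led path, each distance layer is a single node, so the hypotheses of [1, Theorem 1 and Corollary 1] hold. Theorem 2 therefore applies within the scope of those results.

**Remark 2.** By (5), on any given network all the gains $F_h$ produce similar pairs $(\tilde L,\tilde B)$. They have the same spectrum and the same dimension of the controllable subspace. The same calculation shows that $(A-\lambda F_h,N)$ is similar to $(A-\lambda I,N)$. This pair is controllable for every complex $\lambda$, since the rows of $\Theta$ are independent. The undecidability comes entirely from the position of the controllable subspace relative to the target.

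## IV. Target Controllability of a Bounded Number of Nodes

**Theorem 3.** *Fix $p\ge1$. A set $S\subseteq\mathbb N$ equals $D_p(\Sigma)$ for some rational agent $\Sigma$ if and only if it is recursively enumerable. The agent can be chosen such that:*

1. *no network with fewer than $p$ targets fails;*
2. *for each $d\in S$, a one-leader Hamming graph fails with one target at each of the distances $d,d+1,\ldots,d+p-1$.*

*Proof.* (Necessity). This is Lemma 3.

(Sufficiency). Let $(A,F,N)=\Sigma_2(R)$, with $\Theta$ and $J$ as in Lemma 4. Using unit vectors $e_0,\ldots,e_{p-1}\in\mathbb R^p$, define $\Sigma=(\hat A,\hat F,\hat N)$ by
$$\hat A=\operatorname{diag}(A+2iF)_{i=0}^{p-1},\qquad \hat F=I_p\otimes F,$$
$$\hat N=[\,e_0\otimes N,\ (e_1-e_0)\otimes I,\ \ldots,\ (e_{p-1}-e_0)\otimes I\,].$$

A linear functional on the target states is a matrix $Q$ with rows $(q_{v0},\ldots,q_{v,p-1})$, $v\in\mathcal V_T$, where $q_{vi}\in\mathbb R^{1\times\sigma}$. Fix a leader $u$. Put $L_i=L-2iI$ and $\Phi_i=\sum_vf_{vu}q_{vi}$, and define
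$$\Psi_i(t,\tau)=\Big(\sum_ve_v^T\otimes q_{vi}\Big)\,e^{(I\otimes A-L_i\otimes F)t}\,\big(e^{-L_i\tau}e_u\otimes I\big).$$
The functional annihilates the impulse response from $u$ exactly when $\Psi_0(t,0)N\equiv0$ and $\Psi_i(t,0)\equiv\Psi_0(t,0)$ for all $i$.

Every $\Psi_i$ is an entire solution of the same equation
$$\partial_t\Psi=\Psi A+(\partial_\tau\Psi)F .$$
Since $F$ is invertible, this equation can be solved for either derivative. An entire solution that vanishes on one coordinate axis therefore has all derivatives zero there, and vanishes identically. Also, $\Psi_i(0,\tau)=e^{2i\tau}\Phi_i(\tau)$. Together with (6), this shows that the annihilation conditions are equivalent to
$$\Phi_i=z^{2i}\Phi_0\quad(0\le i<p),\qquad \Phi_0\Theta+\Phi_0'J\Theta=0. \tag{13}$$

Suppose a network with at most $p$ targets fails. Then some $Q\ne0$ satisfies (13) for every leader. Since (1) is target controllable, there is a leader $u$ for which some $\Phi_i$, and hence $\Phi_0$, is nonzero.

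Let $\mathcal F$ be the real span of the entries of $\Phi_0$, and let $\mathcal Z=\operatorname{span}\{1,z^2,\ldots,z^{2p-2}\}$. By (13), the entries of all the $\Phi_i$ span the product space $\mathcal Z\mathcal F$. The dimension of a finite-dimensional space of analytic functions equals the number of distinct orders at $0$ of its nonzero elements. The space $\mathcal Z$ has the orders $0,\ldots,p-1$, attained by the powers of $1-z^2$. Orders add under multiplication, so
$$p-1+\dim\mathcal F\le\dim\mathcal Z\mathcal F\le\operatorname{rank}Q\le|\mathcal V_T|\le p. \tag{14}$$
Equality must hold throughout. This proves statement 1 and shows that $Q$ has full row rank.

Consequently, $\Phi_0\neq0$ for every leader from which some target is reachable. We may therefore take $u$ to be a leader that attains the depth. By (14), $\Phi_0=fq$ for a constant row $q\neq0$ and a nonzero exponential polynomial $f$, and
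$$\operatorname{span}\{f_{vu}:v\in\mathcal V_T\}=f\mathcal Z .$$
By Lemma 1, the depth is $\operatorname{ord}f$. The last equation in (13) gives (9) and (10) with $(a,b)=q\Theta\neq0$. So the depth belongs to $S$ by Proposition 1(2).

Conversely, let $d\in S$. Take the Hamming graph from Proposition 2, with its function $f=f_{vu}$ and a row $q\neq0$ annihilating (6). Form its Cartesian product with $p-1$ copies of $K_2$. Choose the leader $(u,0,\ldots,0)$. For $0\le k<p$, choose a target above $v$ with exactly $k$ of the new coordinates equal to $1$. Its distance is $d+k$, and its first-order response is
$$2^{1-p}(1-z^2)^k(1+z^2)^{p-1-k}f .$$
These $p$ functions form a basis of $f\mathcal Z$. Hence (1) is target controllable, and $Q$ can be chosen so that $\Phi_i=z^{2i}fq$. Then (13) holds, and the network fails. ∎

**Corollary 1.** *For each $p\geq1$, it is undecidable whether a rational agent satisfies $D_p(\Sigma)=\emptyset$, even among agents of one fixed dimension depending on $p$.*

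*Proof.* Apply the construction of Theorem 3 to the polynomials $R_h$ from Theorem 2. ∎

## V. Target Controllability of Arbitrarily Many Nodes

This section shows that the bound on the number of targets in Corollary 1 cannot be dropped. The argument is an eigenvector analysis of the kind used in [3], [5].

Call a nonzero complex polynomial *admissible* if all its roots have positive real part, apart from at most one simple root at $0$. Fix $s\in\mathbb C$. The pencil $sI-A+\lambda F$ is *regular* if its determinant is not identically zero in $\lambda$. A regular pencil has a Weierstrass form [12]
$$U(sI-A+\lambda F)V=\operatorname{diag}(\lambda I-T,\ I+\lambda E),$$
with $U,V$ invertible and $E$ nilpotent. For any choice of this form, put
$$\mathcal U_s=\{(\xi,0)U:\ \xi\chi(T)=0\text{ for some admissible }\chi\}.$$

**Theorem 4.** *No network fails for $(A,F,N)$ if and only if, for every $s\in\mathbb C$, the pencil is regular and $\vartheta N\neq0$ for every nonzero $\vartheta\in\mathcal U_s$. For rational agents, this condition is decidable.*

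*Proof.* Let the $\kappa$ columns of $\mathcal P$ be a basis of the controllable subspace of (1). Write $L\mathcal P=\mathcal PL_c$ and $B=\mathcal PB_c$. The controllable subspace of (2) is the image under $\mathcal P\otimes I$ of that of
$$(I\otimes A-L_c\otimes F,\ B_c\otimes N).$$
If this pair is controllable, no target set fails. Otherwise, choosing $\kappa$ targets with $H\mathcal P$ invertible, as in [1, Theorem 2], gives a failure. By the eigenvector test, some target set therefore fails exactly when there are $s\in\mathbb C$ and $0\neq X\in\mathbb C^{\kappa\times\sigma}$ with
$$X(sI-A)+L_c^TXF=0,\qquad B_c^TXN=0. \tag{15}$$

(Sufficiency). The minimal polynomial of $L_c$ is admissible, by Gershgorin's theorem and the boundedness of $e^{-Lt}$ for $t\geq0$. Let $X=(X_1,X_2)U$ satisfy (15). Then $L_c^TX_1=X_1T$ and $X_2=-L_c^TX_2E$. Nilpotency gives $X_2=0$, and the row space of $X$ lies in $\mathcal U_s$. The hypothesis now gives $B_c^TX_1=0$. Hence $B_c^T(L_c^T)^kX_1=B_c^TX_1T^k=0$ for all $k$, so $X=0$.

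(Necessity). We first show that every admissible $\chi$ divides the characteristic polynomial of $L_c$ for some one-leader graph. For a nonzero root $\lambda$ of $\chi$, choose a large $\gamma>0$ such that $(1-\lambda/\gamma)^\nu=\theta\in(0,1)$ for some integer $\nu\geq2$. This is possible because $0<|1-\lambda/\gamma|<1$ for large $\gamma$, and the argument is either zero or a nonconstant continuous function of $\gamma$.

Take a directed cycle $1\to\cdots\to\nu\to1$. Give its closing edge the weight $\gamma\theta$ and its other edges the weight $\gamma$. Feed node $1$ from outside with weight $\gamma(1-\theta)$. The transfer function to node $\nu$ is $(1-\theta)/((1+s/\gamma)^\nu-\theta)$, which has a pole at $-\lambda$ and no zeros. Place one such cycle for each nonzero root, counted with multiplicity, in series after a leader with no incoming edges. No poles cancel, and the leader supplies a pole at $0$. This proves the claim.

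Suppose $\xi\neq0$, $\xi\chi(T)=0$, and $(\xi,0)UN=0$, with $\chi$ admissible. On the graph just constructed, define $X_1$ by $B_c^T(L_c^T)^kX_1=\xi T^k$ for $0\le k<\kappa$. By the Cayley–Hamilton theorem, this also holds for $k=\kappa$. Hence $L_c^TX_1=X_1T$, and $X=(X_1,0)U$ satisfies (15).

Suppose instead that the pencil is not regular for some $s$. Choose left null vectors $\xi_\lambda$ at $\lambda=1,\ldots,\sigma+1$, not all zero, with $\sum_\lambda\xi_\lambda=0$. Take a one-leader graph for which these numbers are eigenvalues of $L_c$. By controllability, $L_c^T$ has corresponding eigenvectors $\phi_\lambda$ with $B_c^T\phi_\lambda=1$. Then $X=\sum_\lambda\phi_\lambda\xi_\lambda\neq0$ satisfies (15).

Finally, one may take $\deg\chi\le\sigma$ in the definition of $\mathcal U_s$. The condition is then a first-order sentence in real and imaginary parts, and is decidable by [9]. ∎

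## VI. Illustrative Examples

**Example 1.** Consider the agent
$$A=\begin{bmatrix}0&0&0\\0&-1&0\\0&0&-2\end{bmatrix},\qquad F=\begin{bmatrix}1&0&0\\-\gamma&1&-\gamma\\0&0&1\end{bmatrix},\qquad N=\begin{bmatrix}1\\1\\1\end{bmatrix}.$$
It comes from Lemma 4 with $\mathcal W=\operatorname{span}\{1,z,z^2\}$, $\mathcal W_0=\operatorname{span}\{1,z^2\}$, and $\beta z=-\gamma(1-z^2)$. The calculation there is valid for every real $\gamma$. Equation (4) becomes
$$(a_0+a_1z+a_2z^2)f=\gamma a_1(1-z^2)f' .$$
For $f\neq0$ and $a\neq0$, the residue argument gives $\gamma(k_1-k_{-1})=1$, where $k_1=\operatorname{ord}f$ and $k_{-1}\in\mathbb N$. Conversely, hypercubes with weights $1/2$ realize every function $(1-z)^{k_1}(1+z)^{k_{-1}}$ up to a constant.

Hence every reachable single target is controllable, in every network, if and only if $\gamma$ is not the reciprocal of an integer. Already in dimension three, this set of gains has no description by finitely many polynomial equations and inequalities. For $\gamma=1/k$ with $k\ge1$, one has $D_1=\{k,k+1,\ldots\}$.

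For instance, take $\gamma=1$ and two nodes joined by an undirected edge of weight $1/2$. The impulse response of the follower is $\frac{1-z}{2}(1,-z^2,z^2)^T$. The sum of its last two states cannot be influenced.

**Example 2.** By Theorem 1, there is a two-input rational agent for which $D_1$ is the set of primes. A single target at a finite nonprime distance is controllable for every topology and all positive weights. At each prime distance, some unweighted undirected graph has an uncontrollable target.

**Example 3.** For the high-order integrator of [1], $A$ is the upper shift matrix, $F=e_\sigma e_1^T$, and $N=e_\sigma$. Then $\det(sI-A+\lambda F)=s^\sigma+\lambda$. The space $\mathcal U_s$ lies in the span of $(s^{\sigma-1},\ldots,s,1)$, whose product with $N$ is $1$. By Theorem 4, no network fails. Thus the equivalence in [1, Theorem 3] holds even when the whole state of each target is steered.

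## VII. Conclusion

For each fixed bound on the number of targets, the depths at which a rational general linear agent departs from the first-order system form an arbitrary recursively enumerable set. No algorithm therefore recognizes the agents that inherit first-order target controllability under that bound. Without the bound, these agents are characterized by a decidable pencil condition. The constructions use separate coupling and control matrices, as the model of [1] permits, and no undecidability is claimed for $M=N$. Two questions remain open: the smallest agent dimension at which undecidability occurs, and the possible sets $D_1$ for agents with one input.
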